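# Dimension Bounds for Contractive Reservoirs from a Single Reference Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive reservoir turns a stationary input into a stationary state distribution. Singh, Nampalle and Raman proved that the upper information dimension of this distribution is at most the input entropy rate divided by the contraction rate, uniform or pathwise. We give one short, self-contained proof of both forms. A second copy of the reservoir, started from a fixed point, locates the quantized state up to a bounded offset, except on an event of vanishing probability. One entropy inequality then gives the theorem. The same comparison yields the bound with the tangent Lyapunov exponent for smooth reservoirs with ergodic inputs, and equality for separated similarity reservoirs with any stationary input.

## 1 Introduction

A contractive Echo State Network (ESN) forgets its initial condition exponentially fast, so a short stretch of input fixes its state to high precision. The main theorem of Singh, Nampalle and Raman [12, Theorem 3.1] makes this quantitative: an input of entropy rate $h(U)$ and a contraction exponent $\chi<0$ produce a state law of upper information dimension at most $h(U)/|\chi|$. This paper asks: *how much of the geometry of the reservoir does a proof of this bound need?*

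Bounds of this type have a long history for iterated function systems. Hausdorff dimension is treated in [10, 7] under contraction on average, and a short covering proof for self-similar measures on the line appears in [11]. For smooth invertible contractions with ergodic inputs, Feng and Simon [3] bound the packing dimension using all the Lyapunov exponents. These results do not directly give the theorem of [12], which concerns upper information dimension and assumes no smoothness, invertibility or ergodicity. The only earlier proof we know in that generality is the one in [12]. It forms the set of all states compatible with an input block, counts the grid cells meeting that set, and estimates the expected logarithm of the count.

**Why one trajectory is enough.** We replace that set by one point, a guess for the state computed from the input block. If the guess is within $\varepsilon$, a bounded amount of extra information identifies the $\varepsilon$-cell of the state. If it is not, we name the cell outright, at cost $O(\log(1/\varepsilon))$. Dimension is entropy divided by $\log(1/\varepsilon)$, so failures of vanishing probability contribute nothing. The size of a failure never has to be estimated.

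The ingredients are classical. Flagging failures is the idea behind Fano's inequality [1], and our inequality (3) is a grid version of its distance-based form [2, Proposition 1]. Fano's inequality is combined with information dimension in [5], and a related split on an exceptional set appears in [11, Section 2]. Approximating an invariant measure by the images of one point is standard [6, Section 1.2], as is comparing the entropies of almost surely close variables [9, Lemma 3.3]. Our contribution is to arrange these ideas into a shorter proof.

**Contributions (informal).** (i) We prove both parts of [12, Theorem 3.1] at once, under the original hypotheses and without auxiliary lemmas. (ii) We record two by-products, on tangent exponents and on sharpness. Proofs are in Appendix A. The proof of the main theorem is Appendix A.1, and it does not use the by-products.

## 2 Setup: Contractive Reservoirs and Quantized Entropy

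### 2.1 Reservoir model and canonical state

Let $U=(U_t)_{t\in\mathbb Z}$ be a stationary process on a finite alphabet $\Sigma$. It drives the recursion $x_{t+1}=F_{U_t}(x_t)$. For a leaky ESN, $F_s(x)=(1-\alpha)x+\alpha\,\phi(Wx+W_{\rm in}s+b)$, but only the following property matters.

**Assumption 2.1 (Contractive reservoir).** *The maps $F_s$, $s\in\Sigma$, send a nonempty compact set $X\subset\mathbb R^N$ into itself and are $L$-Lipschitz on it, for some $L\in(0,1)$.*

The compact sets $F_{U_{t-1}}\circ\cdots\circ F_{U_{t-n}}(X)$ decrease with $n$ and have diameter at most $L^n\operatorname{diam}(X)$. Their unique common point is the *canonical state*
$$X_t=\lim_{n\to\infty}F_{U_{t-1}}\circ\cdots\circ F_{U_{t-n}}(x)\qquad(\text{any }x\in X).$$
By stationarity, all $X_t$ have the same law $\mu$. By continuity, $X_{t+1}=F_{U_t}(X_t)$. Hence
$$X_n=\Phi_n(X_0),\qquad \Phi_n:=F_{U_{n-1}}\circ\cdots\circ F_{U_0}.$$

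### 2.2 Entropy and information dimension

**Entropy.** We use two textbook facts about the Shannon entropy of finitely-valued random variables [1, Chapter 2].

- **(E1)** If $A$ takes at most $M$ values, then $H(f(A))\le H(A)\le\log M$ for every function $f$.
- **(E2)** $H(A)\le H(B)+H(C)+H(A\mid B,C)$. The last term is the average entropy of the conditional laws of $A$ given $(B,C)$.

The entropy rate $h(U):=\lim_n H(U_{0:n-1})/n$, where $U_{0:n-1}=(U_0,\dots,U_{n-1})$, exists by stationarity [1, Chapter 4].

**Dimension.** Let $Q_\varepsilon(x):=(\lfloor x_1/\varepsilon\rfloor,\dots,\lfloor x_N/\varepsilon\rfloor)$. The upper information dimension of $\mu$ is
$$\overline{\dim}_I(\mu):=\limsup_{\varepsilon\downarrow0}\frac{H(Q_\varepsilon(Z))}{\log(1/\varepsilon)},\qquad Z\sim\mu.$$
We write $\dim_I(\mu)$ when the limit exists. On $X$, each coordinate ranges within an interval of length $\operatorname{diam}(X)$. So $Q_\varepsilon$ takes at most $M_\varepsilon$ values on $X$, where
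$$M_\varepsilon:=\bigl(2+\operatorname{diam}(X)/\varepsilon\bigr)^N,\qquad \log M_\varepsilon\le N\log(1/\varepsilon)+O(1)\quad(\varepsilon\downarrow0).\tag{1}$$

## 3 Entropy–Lyapunov Bounds from a Reference Trajectory

**Contraction exponents.** Put $\Lambda_n:=\log\operatorname{Lip}(\Phi_n)$, with the Lipschitz constant taken on $X$ and $\log0=-\infty$. Assumption 2.1 gives $\Lambda_n\le n\log L$.

**Main bound.** The following is the theorem of [12] in full.

**Theorem 3.1 (Entropy–contraction bound).** *Suppose that Assumption 2.1 holds and that $U$ is stationary.*

*(i) (Uniform form) The law $\mu$ of the canonical state satisfies*
$$\overline{\dim}_I(\mu)\le\min\Big\{N,\ \frac{h(U)}{|\log L|}\Big\}.$$

*(ii) (Pathwise form) If $\Lambda_n/n\to\chi$ almost surely for a constant $\chi\in(-\infty,0)$, then*
$$\overline{\dim}_I(\mu)\le\min\Big\{N,\ \frac{h(U)}{|\chi|}\Big\}.$$

**Remark (what the proof uses).** Fix $x^\star\in X$ and call $Y_n:=\Phi_n(x^\star)$ the *reference trajectory*. The proof shows that $\overline{\dim}_I(\mu)\le h(U)/a$ for every $a>0$ such that
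$$\delta_n:=\mathbb P\big(\|X_n-Y_n\|>e^{-an}\big)\longrightarrow0.\tag{2}$$
Once the stationary states are given, contraction serves only to verify (2).

**Differentiable case.** Condition (2) involves just two trajectories, so it can also be checked by linearizing along one of them.

**Corollary 3.2 (Tangent exponent).** *Suppose that Assumption 2.1 holds, each $F_s$ is $C^1$ on $\mathbb R^N$, and $U$ is stationary and ergodic. If the top Lyapunov exponent*
$$\lambda:=\inf_{m\ge1}\frac1m\,\mathbb E\log\|D\Phi_m(X_0)\|$$
*lies in $[-\infty,0)$, then $\overline{\dim}_I(\mu)\le\min\{N,\ h(U)/|\lambda|\}$.*

In [12], a numerical estimate of this ratio is used only as an empirical proxy. For contracting diffeomorphisms a finer bound is already known [3, Theorem 1.2]. Corollary 3.2 also allows singular Jacobians.

## 4 Sharpness in the Similarity Regime

When distinct input blocks give well-separated values of $Y_n$, the comparison can be reversed: the quantized state and a bounded offset determine the block.

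**Proposition 4.1 (Equality under the open set condition).** *In addition to Assumption 2.1, let $F_s(x)=rR_sx+b_s$ with $r\in(0,1)$ and $R_s$ orthogonal. Suppose there is a nonempty open set $O$ whose images $F_s(O)$ are pairwise disjoint subsets of $O$. Then, for every stationary input,*
$$\dim_I(\mu)=\frac{h(U)}{|\log r|}.$$

Formulas of this kind are classical [8, 4]. For i.i.d. inputs, this is the information-dimension statement of [12, Theorem 4.5].

## 5 Discussion, Limitations and Conclusion

The proof in [12] passes through three intermediate estimates:

- a diameter bound for the set of states compatible with a past block (Lemma A.5 there);
- a cell count for sets of arbitrary diameter (Lemma A.1);
- an entropy bound by the expected logarithm of that count (Lemma A.6).

It then treats the two forms separately. For the pathwise form, it bounds the logarithmic count by a positive part involving $\Lambda_n$ and exchanges past blocks for forward blocks. It then dominates the positive part using uniform contraction and takes the limit of its expectation.

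Our proof has no conditional state sets, random cell counts or expectations involving $\Lambda_n$. One variable with at most $3^N+1$ values replaces them, and the two forms are proved together. Three elements are shared with [12]: a block length proportional to $\log(1/\varepsilon)$, the chain rule, and the crude count (1), which the bound by $N$ needs anyway.

**Limitations.** The original proof is also elementary, and its uniform case is already short, so the saving lies mainly in the pathwise case. We do not reprove the separate results of [12, Section 4] on Hausdorff dimension and exact dimensionality. Corollary 3.2 concerns the true exponent, not its finite-sample estimate.

**Conclusion.** The entropy–contraction bound needs one dynamical fact: $n$ input symbols predict the state to within $e^{-an}$ with probability tending to one.

## A Proofs and Technical Details

### A.1 Proof of Theorem 3.1 (entropy–contraction bound)

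The bound $\overline{\dim}_I(\mu)\le N$ follows from (E1) and (1). In case (i), set $\chi:=\log L$. In both cases, $\limsup_n\Lambda_n/n\le\chi$ almost surely. Fix $0<a<|\chi|$.

**Step 1: the reference trajectory predicts the state.** Since $X_n=\Phi_n(X_0)$ and $Y_n=\Phi_n(x^\star)$,
$$e^{an}\|X_n-Y_n\|\le e^{an+\Lambda_n}\operatorname{diam}(X)\longrightarrow0$$
almost surely, and hence in probability. This gives (2).

**Step 2: prediction bounds the entropy.** For $\varepsilon\in(0,1)$, let $n:=\lceil\log(1/\varepsilon)/a\rceil$, so that $e^{-an}\le\varepsilon$. Define
$$J:=\begin{cases}Q_\varepsilon(X_n)-Q_\varepsilon(Y_n)&\text{if }\|X_n-Y_n\|\le e^{-an},\\ *&\text{otherwise.}\end{cases}$$
Real numbers at distance at most $1$ have integer parts at distance at most $1$, so $J\in\{-1,0,1\}^N\cup\{*\}$.

A value of $(Y_n,J)$ with $J\ne*$ determines $Q_\varepsilon(X_n)$. The values with $J=*$ have total probability $\delta_n$, and each leaves at most $M_\varepsilon$ possibilities. Also, $Y_n$ is a function of $U_{0:n-1}$. By (E2) and (E1),
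$$\begin{aligned}H(Q_\varepsilon(X_n))&\le H(Y_n)+H(J)+H\big(Q_\varepsilon(X_n)\mid Y_n,J\big)\\&\le H(U_{0:n-1})+\log(3^N+1)+\delta_n\log M_\varepsilon.\end{aligned}\tag{3}$$

Divide by $\log(1/\varepsilon)=an+O(1)$ and let $\varepsilon\downarrow0$. The three terms tend to $h(U)/a$, $0$ and $0$, the last by (1) and (2). Since $X_n\sim\mu$, we obtain $\overline{\dim}_I(\mu)\le h(U)/a$. Letting $a\uparrow|\chi|$ proves (i) and (ii). □

### A.2 Proof of Corollary 3.2 (tangent exponent)

By Step 2 above, it suffices to verify (2) for each $0<a<|\lambda|$. Choose $m$ with $\mathbb E\log\|D\Phi_m(X_0)\|<-am$, and put
$$A_t:=\big\|D(F_{U_{t+m-1}}\circ\cdots\circ F_{U_t})(X_t)\big\|.$$
This is a fixed bounded function of the shifted input, so $(A_t)$ is stationary and ergodic. By monotone convergence, there is $\eta>0$ with $\mathbb E\log(A_0+\eta)<-am$.

By Assumption 2.1, the distances $d_t:=\|X_t-Y_t\|$ are nonincreasing and at most $L^t\operatorname{diam}(X)$. The finitely many $m$-fold compositions have uniformly continuous derivatives on a closed ball containing $X$. The mean value inequality therefore gives a $t_0$ such that
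$$d_{t+m}\le(A_t+\eta)\,d_t\qquad(t\ge t_0).$$
Thus $P_t:=d_td_{t+1}\cdots d_{t+m-1}$ satisfies $P_{t+1}\le(A_t+\eta)P_t$ for $t\ge t_0$. For $n>t_0$, it follows that
$$\big(e^{an}d_{n+m}\big)^m\le e^{amn}P_n\le P_{t_0}\exp\Big(amn+\sum_{t=t_0}^{n-1}\log(A_t+\eta)\Big).$$
By Birkhoff's ergodic theorem, the sum divided by $n$ tends almost surely to $\mathbb E\log(A_0+\eta)<-am$. So the right side tends to $0$. Hence $e^{an}d_n\to0$ almost surely, which gives (2). □

### A.3 Proof of Proposition 4.1 (similarity regime)

Theorem 3.1(i) with $L=r$ gives the upper bound. For the lower bound, choose a ball $B(x^\star,\rho)\subset O$ and put $Y_n:=\Phi_n(x^\star)$. The maps are defined on all of $\mathbb R^N$, so $x^\star$ need not lie in $X$.

**Step 1: the cell of $Y_n$ determines the block.** Distinct words of length $n$ send $O$ to disjoint sets. To see this, cancel their common outer maps, which are injective, and apply the hypothesis on $O$ at the outermost position where they differ. Each image contains the ball of radius $\rho r^n$ about the corresponding value of $Y_n$. These values are therefore at least $\rho r^n$ apart.

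For small $\varepsilon$, choose $n$ with $\rho r^{n+1}\le\sqrt N\,\varepsilon<\rho r^n$. A grid cell has diameter $\sqrt N\,\varepsilon$, so $Q_\varepsilon(Y_n)$ determines $U_{0:n-1}$.

**Step 2: the offset is bounded.** We have $\|X_n-Y_n\|=r^n\|X_0-x^\star\|\le C\varepsilon$ for a deterministic constant $C$ independent of $\varepsilon$. So $Q_\varepsilon(X_n)-Q_\varepsilon(Y_n)$ takes at most $(2C+3)^N$ values. Together with $Q_\varepsilon(X_n)$, it determines $U_{0:n-1}$. By (E2) and (E1),
$$H(U_{0:n-1})\le H(Q_\varepsilon(X_n))+N\log(2C+3).$$
Dividing by $\log(1/\varepsilon)=n|\log r|+O(1)$ gives
$$\liminf_{\varepsilon\downarrow0}\frac{H(Q_\varepsilon(Z))}{\log(1/\varepsilon)}\ge\frac{h(U)}{|\log r|},\qquad Z\sim\mu.\qquad\square$$
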